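\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title{\bf A Short Proof of the Bao--Yuan Criterion for Stabilization
by L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Lyapunov criterion of Bao and Yuan for the
almost sure decay of stochastic PDEs with jumps. As in their work, a
global strong solution and It\^o's formula for the Lyapunov function are
taken as given. One convexity inequality shows that a small power of the
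Lyapunov function, suitably discounted, is a nonnegative supermartingale,
and its boundedness gives the full decay rate. The solution may reach
zero, and their extra moment conditions on the jumps reduce to a second
logarithmic moment of the downward jumps.
\end{abstract}

\section{Introduction}

The stabilizing effect of multiplicative noise has been studied for many
classes of equations. Mao \cite{m94} treats ordinary differential
equations perturbed by Brownian motion. For partial differential
equations (PDEs), Kwieci\'nska \cite{k99} deals with linear problems,
Caraballo et al.\ \cite{clm01} with nonlinear ones, and Caraballo et al.\
\cite{cgr03} with general decay rates. Applebaum and Siakalli
\cite{as09,as10} allow L\'evy noise in finite dimension. Bao and Yuan
\cite{by11} pass to infinite dimension. Their main result,
\cite[Theorem 3.1]{by11}, is a Lyapunov criterion for pathwise decay, in
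which the Wiener noise and the jumps each contribute an explicit term to
the rate.

The proof in \cite{by11} expands the logarithm of the Lyapunov function
$U$ and then has to control the resulting martingales. It uses the
exponential martingale inequality with jumps on each interval $[0,n]$, the
Borel--Cantelli lemma, and a Taylor remainder estimate split into two
regions. Related criteria are also proved through this inequality; see,
e.g., \cite{as09,yb11,lg25}. A second route, taken in
\cite[Theorem 4.3]{by11} after \cite{cgr03}, relies on the strong law of
large numbers for local martingales.

The proof below needs none of these tools. We compute the drift of
$U^\delta$ for $0<\delta<1$, bound it by one convexity inequality, and use
the fact that a nonnegative supermartingale has bounded paths. No
martingale term has to be estimated. Letting $\delta\downarrow0$ gives
\cite[Theorem 3.1]{by11}, in the same setting and with the same constant.
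The argument does not use the assumption in \cite{by11} that the solution
avoids zero, and it applies to infinite jump intensities and to
subexponential rate functions.

Small powers and supermartingales are classical tools in stochastic
stability; see Khasminskii \cite{k12} and Appleby et al.\ \cite{amr08}.
With jumps, the closest argument known to us is that of Chao et al.\
\cite[Theorems 3.4 and 3.7]{cwzz17}, who obtain pathwise decay from a
supermartingale when the Lyapunov function has negative drift. Their
criterion with the logarithmic jump term, \cite[Theorem 3.1]{cwzz17}, is
proved separately, along the lines of \cite{as09}. Zhang et al.\
\cite{zls26} use small powers of the norm for stable noise. What we add is
that, through Lemma \ref{convex}, this method yields the whole criterion
of \cite{by11}.

Section 2 shows the idea on a heat equation and is not needed afterwards.
Section 3 contains the proof. In Section 4 the same two lemmas give the
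stabilization theorems of \cite{by11} for small and for large jumps.

\section{An Example: Small Powers and the Heat Equation}

Let $\mathcal O\subset\R^d$ be a bounded smooth domain, let
$H=L^2(\mathcal O)$, and let $\Delta$ be the Dirichlet Laplacian. Denote by
$\lambda_1$ the smallest eigenvalue of $-\Delta$ and by $e_1$ its
eigenfunction. Take a real Wiener process $W$ and an independent
compensated Poisson measure $\tilde N$ with intensity $dt\,\lambda(dy)$ on
$\R_+\times\Y$. For $\alpha,\beta\in\R$ and $0\le\psi\in L^2(\lambda)$,
consider
\begin{equation}\label{heat}
dX(t)=(\Delta+\alpha)X(t)dt+\beta X(t)dW(t)
+\int_\Y\psi(y)X(t^-)\tilde N(dt,dy),\quad X(0)=x_0.
\end{equation}
Then $X(t)=G(t)e^{t(\Delta+\alpha)}x_0$, where $G(0)=1$ and
\[
dG(t)=G(t^-)\Big[\beta\,dW(t)+\int_\Y\psi(y)\tilde N(dt,dy)\Big].
\]
The process $G$ has no drift, but its concave powers do. For
$0<\delta<1$ put
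\[
k_\delta:=-\frac{1-\delta}{2}\beta^2
+\int_\Y\Big[\frac{(1+\psi)^\delta-1}{\delta}-\psi\Big]d\lambda .
\]
By It\^o's formula, $(G(t)e^{-k_\delta t})^\delta$ is a nonnegative local
martingale, so its paths are bounded. Hence
$\|X(t)\|_H\le Ce^{(\alpha-\lambda_1+k_\delta)t}$ with a finite random
constant $C$. As $\delta\downarrow0$, monotone convergence gives
\[
\limsup_{t\to\infty}\frac1t\ln\|X(t)\|_H\le\alpha-\lambda_1-\frac{\beta^2}{2}
-\int_\Y[\psi-\ln(1+\psi)]\,d\lambda\quad\text{a.s.}
\]
This is the exponent found in \cite[Theorem 2.1]{by11}, where it is
attained for $x_0=e_1$. For a nonlinear equation the jump sizes depend on
the state, and the last limit has to be made uniform. That is the purpose
of Lemma \ref{convex}.

\section{The Criterion on Pathwise Decay}

We work in the setting of \cite[Section 3]{by11}. Let
$V\subset H\subset V^*$ be a Gelfand triple of separable spaces, with
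duality $\langle\cdot,\cdot\rangle$. On a filtered probability space
satisfying the usual conditions, let $W$ be a cylindrical Wiener process
on a separable Hilbert space $K$. Let $N$ be an independent Poisson random
measure on $\R_+\times\Y$ with $\sigma$-finite intensity
$dt\,\lambda(dy)$, and let $\tilde N$ be the compensated measure. Write
$\LL_2$ for the Hilbert--Schmidt operators from $K$ to $H$. Consider
\begin{equation}\label{spde}
dX(t)=A(t,X(t))dt+g(t,X(t))dW(t)+\int_\Y h(t,X(t^-),y)\tilde N(dt,dy)
\end{equation}
with $X(0)=x_0\in H$. The coefficients $A,g,h$ are defined for $x\in V$
and take values in $V^*,\LL_2,H$, respectively. We suppose that $X$ is a
global strong solution. In particular, $X$ is c\`adl\`ag in $H$ and
$X(t)\in V$ for almost every $t$. (A random initial value is handled by
conditioning on $\mathcal F_0$.)

For $U\in C^{1,2}(\R_+\times H;\R_+)$ with $U_x(t,x)\in V$ whenever
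$x\in V$, set
\begin{align*}
\LL U&:=U_t+\langle A,U_x\rangle+\tfrac12\operatorname{trace}(U_{xx}gg^*)
+\int_\Y\big[U(t,x+h)-U(t,x)-\langle U_x,h\rangle_H\big]d\lambda,\\
QU&:=\|g^*U_x\|_K^2,\qquad
\Lambda(t,x,y):=\frac{U(t,x+h(t,x,y))}{U(t,x)}\quad\text{if }U(t,x)>0.
\end{align*}
We call $U$ a \emph{Lyapunov function} if It\^o's formula holds for it:
\begin{equation}\label{ito}
dU(t,X(t))=\LL U\,dt+\langle U_x,g\,dW(t)\rangle_H
+\int_\Y\big[U(t,x+h)-U(t,x)\big]\tilde N(dt,dy).
\end{equation}
Here and below, integrands are evaluated at $x=X(t^-)$. The validity of
It\^o's formula is also a standing assumption in \cite{by11}, where the
proof starts from it, written for $\ln U$.

\begin{definition}
A \emph{rate function} is a positive, continuous, nondecreasing function
$\rho$ with $\rho(t)\to\infty$. The solution is \emph{almost surely stable
with rate function $\rho$ of order $r>0$} if
$\limsup_{t\to\infty}\ln\|X(t)\|_H/\ln\rho(t)\le-r$ a.s., where
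$\ln0=-\infty$.
\end{definition}

Besides It\^o's formula we use two textbook consequences of optional
stopping; see, e.g., \cite[Chapter II]{ry99}. Let $S$ be a nonnegative
c\`adl\`ag local supermartingale with $S(0)$ constant, which is a
supermartingale by Fatou's lemma. Then
\begin{itemize}
\item[(S1)] $\PP\{\sup_{t\ge0}S(t)>b\}\le S(0)/b$ for every $b>0$;
\item[(S2)] almost surely, if $S(t)=0$ or $S(t^-)=0$, then $S$ vanishes on
$[t,\infty)$.
\end{itemize}

We begin with the convexity inequality. Write $\ln^-a:=\max\{-\ln a,0\}$.
For $a\ge1$ the lemma is the bound
$e^{\delta z}-1-\delta z\le\delta^2(e^z-1-z)$, $z\ge0$, familiar from
proofs of Bennett's inequality \cite{b62}.

\begin{lemma}\label{convex}
For $a>0$ and $0<\delta<1$,
\begin{equation}\label{ineq}
\frac{a^\delta-1}{\delta}\le(1-\delta)\ln a+\delta(a-1)+\frac\delta2(\ln^-a)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $F(z)$ be the right side minus the left side at $a=e^z$. Then
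$F\in C^1(\R)$, $F(0)=F'(0)=0$, and
$F''(z)=\delta(e^z+\mathbf 1_{\{z<0\}}-e^{\delta z})\ge0$ for $z\ne0$.
Hence $F\ge0$.
\end{proof}

For $0<\delta<1$ and $U(t,x)>0$, the analogue of $k_\delta$ is
\begin{equation}\label{Gamma}
\Gamma_\delta(t,x):=\frac{\LL U}{U}-\frac{1-\delta}{2}\,\frac{QU}{U^2}
+\int_\Y\Big[\frac{\Lambda^\delta-1}{\delta}-(\Lambda-1)\Big]d\lambda .
\end{equation}
The integrand is nonpositive by concavity, so the integral is well
defined.

\begin{lemma}\label{super}
Let $U$ be a Lyapunov function, let $0<\delta<1$, and let $\varphi,k$ be
locally integrable functions on $\R_+$. Suppose that, for almost every $t$
and all $x\in V$, we have $\LL U\le\varphi(t)U$, and
$\Gamma_\delta\le k(t)$ wherever $U>0$. Then there is an a.s.\ finite
random variable $C$ such that
\[
U(t,X(t))\le C\exp\Big(\int_0^tk(s)ds\Big)\quad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
Put $Y(t):=U(t,X(t))$, $\sigma_n:=\inf\{t:Y(t)<1/n\}$ and
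$\sigma:=\lim_n\sigma_n$. If $\sigma<\infty$, then $Y(\sigma)=0$ or
$Y(\sigma^-)=0$. By \eqref{ito}, $Y(t)\exp(-\int_0^t\varphi\,ds)$ is a
local supermartingale, so $Y=0$ on $[\sigma,\infty)$ by (S2). It remains
to consider $t<\sigma$.

On $(0,\sigma_n]$ we have $Y(t^-)\ge1/n$, and \eqref{ito} reads
\[
dY(t)=Y(t^-)\Big[\frac{\LL U}{U}dt+dM(t)+\int_\Y(\Lambda-1)\tilde N(dt,dy)\Big],
\]
where $M$ is a continuous local martingale with
$d\langle M\rangle=U^{-2}QU\,dt$. For
$Z(t):=Y^\delta(t)\exp(-\delta\int_0^tk\,ds)$, the one-dimensional It\^o
formula gives, on the same interval,
\[
dZ(t)=Z(t^-)\Big[\delta(\Gamma_\delta-k)dt+\delta\,dM(t)
+\int_\Y(\Lambda^\delta-1)\tilde N(dt,dy)\Big].
\]
(Derivatives of the power are taken only at $Y(t^-)\ge1/n$, and the last
integral exists because $|\Lambda^\delta-1|\le|\Lambda-1|$.) The drift is
nonpositive, so (S1) applies to $Z(t\wedge\sigma_n)$. Letting $n\to\infty$
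gives $\PP\{Z(t)>b\text{ for some }t<\sigma\}\le Z(0)/b$ for all $b>0$.
Thus $Z$ is a.s.\ bounded, which is the assertion.
\end{proof}

The criterion now follows by inserting the first lemma into the second.

\begin{theorem}\label{main}
Let $X$ be a global strong solution of \eqref{spde}, $U$ a Lyapunov
function and $\rho$ a rate function. Let $\varphi_1$ and
$\varphi_2,\varphi_3,\varphi_4\ge0$ be locally integrable functions, and
let $p>0$, $m,\gamma,\tau\ge0$ and $\theta\in\R$. Suppose that for $t>0$
and $x\in V$, with $U(t,x)>0$ in (iv) and (v),
\begin{itemize}
\item[(i)] $\rho^m(t)\|x\|_H^p\le U(t,x)$;
\item[(ii)] $\LL U(t,x)\le\varphi_1(t)U(t,x)$;
\item[(iii)] $QU(t,x)\ge\varphi_2(t)U^2(t,x)$;
\item[(iv)] $\int_\Y[\ln\Lambda-\Lambda+1]\,d\lambda\le-\varphi_3(t)$;
\item[(v)] $\int_\Y(\ln^-\Lambda)^2d\lambda\le\varphi_4(t)$;
\item[(vi)] the following limits hold:
\begin{align*}
&\limsup_{t\to\infty}\frac{\int_0^t\varphi_1ds}{\ln\rho(t)}\le\theta,
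&&\liminf_{t\to\infty}\frac{\int_0^t\varphi_2ds}{\ln\rho(t)}\ge\gamma,\\
&\liminf_{t\to\infty}\frac{\int_0^t\varphi_3ds}{\ln\rho(t)}\ge\tau,
&&\kappa:=\limsup_{t\to\infty}\frac{\int_0^t\varphi_4ds}{\ln\rho(t)}<\infty .
\end{align*}
\end{itemize}
Then
\begin{equation}\label{rate}
\limsup_{t\to\infty}\frac{\ln\|X(t)\|_H}{\ln\rho(t)}
\le-\frac{m+\tau+\gamma/2-\theta}{p}\quad\text{a.s.}
\end{equation}
Thus $X$ is almost surely stable with rate function $\rho$ of order
$(m+\tau+\gamma/2-\theta)/p$ whenever this number is positive.
\end{theorem}

\begin{proof}
Fix $0<\delta<1$. By (v), $\Lambda>0$ $\lambda$-a.e. Take $a=\Lambda$ in
\eqref{ineq}, subtract $\Lambda-1$ from both sides and integrate. With
(ii)--(v), this gives
\[
\Gamma_\delta\le k:=\varphi_1-(1-\delta)\Big(\frac{\varphi_2}{2}+\varphi_3\Big)
+\frac\delta2\varphi_4 .
\]
Condition (i) extends from $V$ to $H$ by continuity, so Lemma \ref{super}
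yields $\rho^m(t)\|X(t)\|_H^p\le C\exp(\int_0^tk\,ds)$. Taking logarithms
and using (vi), we get
\[
p\limsup_{t\to\infty}\frac{\ln\|X(t)\|_H}{\ln\rho(t)}
\le-m+\theta-(1-\delta)\Big(\frac\gamma2+\tau\Big)+\frac{\delta\kappa}{2}
\quad\text{a.s.}
\]
Let $\delta\downarrow0$ along a sequence.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 3.1]{by11}. That theorem assumes
(i)--(iv), the first three limits in (vi), that $X$ never vanishes, and
\begin{equation}\label{old}
c:=\sup_{t,x}\int_\Y(\ln\Lambda)^2d\lambda<\infty,\quad
\sup_{t,x}\int_\Y\Lambda\,d\lambda<\infty,\quad
\mu:=\limsup_{t\to\infty}\frac{t}{\ln\rho(t)}<\infty .
\end{equation}
We may therefore take $\varphi_4\equiv c$ and $\kappa=c\mu$, and
\eqref{rate} is its conclusion. (The last sentence of that theorem states
the order without the factor $1/p$. This is a slip, as $dX=-X\,dt$ with
$U=x^2$ shows.)

The conditions \eqref{old} are more restrictive than ours. Since
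$a+(\ln a)^2\ge3/4$ for $a>0$, the first two force $\lambda(\Y)<\infty$,
and the third forces $\rho$ to grow at least exponentially.
\end{remark}

\begin{remark}
Up to a nonincreasing factor, $Z$ is the exponential local martingale
behind the inequality used in \cite{by11}. The saving comes from using it
directly, once, on the whole half-line. Moreover, \eqref{ineq} absorbs the
error from the upward jumps into the stabilizing term (iv), at the price
of the factor $1-\delta$, so those jumps need no separate estimate.
\end{remark}

\begin{example}
The condition $\kappa<\infty$ cannot be omitted. Let $V=H=\R$, let
$\lambda$ be Lebesgue measure on $\Y=(0,1)$, and consider
\[
dX(t)=\int_\Y\psi(t,y)X(t^-)N(dt,dy),\qquad
\psi(t,y):=\big(e^{-(1+t)^2}-1\big)\mathbf 1_{\{y<(1+t)^{-2}\}},
\]
with $x_0=1$. This is \eqref{spde} with $A=x\int_\Y\psi\,d\lambda$, $g=0$
and $h=\psi x$. For $U=x^2$ we have $\Lambda=(1+\psi)^2$, and hence
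\[
\LL U=U\int_\Y(\Lambda-1)\,d\lambda\le0,\qquad
\int_\Y[\ln\Lambda-\Lambda+1]\,d\lambda\le-2+(1+t)^{-2}\le-1 .
\]
So all the other hypotheses hold with $\rho(t)=e^t$, $p=2$,
$m=\gamma=\theta=0$, $\tau=1$ and $\varphi_4(t)=4(1+t)^2$. However, the
expected number of jumps of $X$ is $\int_0^\infty(1+t)^{-2}dt=1$. Thus $X$
is eventually a nonzero constant, and \eqref{rate} fails.
\end{example}

\section{Stabilization of PDEs by Small and Large Jumps}

We turn to the stabilization of $dX(t)=A(t,X(t))dt$. As in \cite{by11},
each perturbed equation is assumed to have a global strong solution for
which \eqref{ito} holds with $U=\|x\|_H^2$. This is the usual energy
identity for variational solutions; see \cite{gk82}. Throughout the
section, $\rho$ is a rate function, $\phi_1$ and $\phi_2\ge0$ are
continuous, $\theta_1\in\R$, $\theta_2\ge0$, and for
$(t,x)\in\R_+\times V$
\begin{itemize}
\item[(I)] $2\langle A(t,x),x\rangle+\|g(t,x)\|_{\LL_2}^2\le\phi_1(t)\|x\|_H^2$;
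\item[(II)] $\|g^*(t,x)x\|_K^2\ge\phi_2(t)\|x\|_H^4$;
\item[(III)] $\displaystyle
\limsup_{t\to\infty}\frac{\int_0^t\phi_1ds}{\ln\rho(t)}\le\theta_1$ and
$\displaystyle
\liminf_{t\to\infty}\frac{\int_0^t\phi_2ds}{\ln\rho(t)}\ge\theta_2$.
\end{itemize}

The first perturbation has compensated (``small'') jumps, with a
deterministic coefficient $\psi$:
\begin{equation}\label{small}
dX(t)=A(t,X(t))dt+g(t,X(t))dW(t)+\int_\Y\psi(t,y)X(t^-)\tilde N(dt,dy).
\end{equation}

\begin{theorem}\label{thsmall}
Assume (I)--(III). Let $\psi\ge0$ satisfy
$\int_0^t\!\int_\Y\psi^2d\lambda\,ds<\infty$ for all $t$, and suppose that,
for some $\theta_3\ge0$,
\[
\liminf_{t\to\infty}\frac{\int_0^t\int_\Y[\psi-\ln(1+\psi)]\,d\lambda\,ds}
{\ln\rho(t)}\ge\theta_3 .
\]
Then the solution of \eqref{small} satisfies
\[
\limsup_{t\to\infty}\frac{\ln\|X(t)\|_H}{\ln\rho(t)}
\le\frac{\theta_1}{2}-\theta_2-\theta_3\quad\text{a.s.}
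\]
\end{theorem}

\begin{proof}
For $U=\|x\|_H^2$, conditions (I) and (II) give
\[
\LL U\le\Big(\phi_1+\int_\Y\psi^2d\lambda\Big)U,\qquad
QU\ge4\phi_2U^2,\qquad\Lambda=(1+\psi)^2 .
\]
Let $0<\varepsilon<1$. The terms $\psi^2$ cancel in \eqref{Gamma}, and
\begin{equation}\label{norm}
\Gamma_{\varepsilon/2}\le\phi_1-(2-\varepsilon)\phi_2
+2\int_\Y\Big[\frac{(1+\psi)^\varepsilon-1}{\varepsilon}-\psi\Big]d\lambda .
\end{equation}
By Lemma \ref{convex} with $a=1+\psi\ge1$, the right side is at most
\[
k:=\phi_1-(2-\varepsilon)\phi_2
-2(1-\varepsilon)\int_\Y[\psi-\ln(1+\psi)]\,d\lambda .
\]
This function is locally integrable, since
$0\le\psi-\ln(1+\psi)\le\psi^2/2$. Lemma \ref{super} gives
$\|X(t)\|_H^2\le C\exp(\int_0^tk\,ds)$. Take logarithms, divide by
$2\ln\rho(t)$, and let first $t\to\infty$ and then
$\varepsilon\downarrow0$ along a sequence.
\end{proof}

\begin{remark}
Theorem \ref{thsmall} contains \cite[Theorem 4.1]{by11}, which also
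requires $\sup_t\int_\Y\psi^2d\lambda<\infty$ and
$\limsup_{t\to\infty}t/\ln\rho(t)<\infty$. For jump coefficients that are
square integrable on bounded time intervals, as in the framework of
\cite{by11}, it contains \cite[Theorem 4.3]{by11} as well. The upper bound
on $\|g^*x\|_K$ and the conditions on $(\ln(1+\psi))^2$ imposed there are
not needed. (In the printed conclusion of that theorem, $\beta_1$ and
$\beta_3$ should be interchanged, as its proof shows.)
\end{remark}

\begin{example}
In the notation of Section 2, let $V=H_0^1(\mathcal O)$ and
$A(t,x)=\Delta x+(\lambda_1+\frac{c}{1+t})x$ with $c>0$. The unperturbed
equation has the growing solution $(1+t)^ce_1$. Take $g=0$, the infinite
measure $\lambda(dy)=y^{-2}dy$ on $\Y=(0,1)$, and
$\psi(t,y)=by/\sqrt{1+t}$ with $b>0$. Since
$\psi-\ln(1+\psi)\ge\psi^2/2-\psi^3/3$, Theorem \ref{thsmall} applies with
$\rho(t)=1+t$, $\theta_1=2c$, $\theta_2=0$ and $\theta_3=b^2/2$. For
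$b^2>2c$, the jumps alone produce almost sure polynomial stability of
order $b^2/2-c$.
\end{example}

The second perturbation has uncompensated (``large'') jumps:
\begin{equation}\label{large}
dX(t)=A(t,X(t))dt+g(t,X(t))dW(t)+\int_\Y\psi(t,y)X(t^-)N(dt,dy).
\end{equation}
Here $-1<\psi<0$, and $\int_0^t\!\int_\Y|\psi|\,d\lambda\,ds<\infty$ for
all $t$, so that the Poisson integral converges.

\begin{theorem}\label{thlarge}
Assume (I)--(III), let $\psi$ be as just described, and suppose that, for
some $\theta_3\ge0$,
\[
\limsup_{t\to\infty}\frac{\int_0^t\int_\Y\ln(1+\psi)\,d\lambda\,ds}{\ln\rho(t)}
\le-\theta_3,\qquad
\limsup_{t\to\infty}\frac{\int_0^t\int_\Y(\ln(1+\psi))^2d\lambda\,ds}{\ln\rho(t)}
<\infty .
\]
Then the solution of \eqref{large} satisfies
\[
\limsup_{t\to\infty}\frac{\ln\|X(t)\|_H}{\ln\rho(t)}
\le\frac{\theta_1}{2}-\theta_2-\theta_3\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
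Equation \eqref{large} is \eqref{small} with $A$ replaced by
$A+x\int_\Y\psi\,d\lambda$. This adds $2\int_\Y\psi\,d\lambda$ to
$\LL U/U$. Consequently $\LL U\le\phi_1U$, and the term $-\psi$ disappears
from \eqref{norm}. Lemma \ref{convex} with $a=1+\psi<1$ now gives
\[
\Gamma_{\varepsilon/2}\le k:=\phi_1-(2-\varepsilon)\phi_2
+\int_\Y\big[2(1-\varepsilon)\ln(1+\psi)+\varepsilon(\ln(1+\psi))^2\big]d\lambda .
\]
The function $k$ is locally integrable because
$|\ln(1+\psi)|\le|\psi|+\frac12(\ln(1+\psi))^2$. Apply Lemma \ref{super}
and conclude as in Theorem \ref{thsmall}.
\end{proof}

\begin{remark}
Theorem \ref{thlarge} contains \cite[Theorem 4.2]{by11}, whose set
$\mathbb Z\setminus\Y$ of large jumps is our $\Y$ and whose constant
$\alpha_3$ is our $-\theta_3$. Condition (3) there is printed with the
small-jump coefficient, but is used for $\psi$. Read in that way, it
implies our second condition.
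\end{remark}

\end{document}
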